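# Uniformly Stable Stochastic Convex Optimization: Smoothness Helps Completely or Not at All

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gradient complexity of uniform stability in stochastic convex optimization (SCO). The stability analysis behind the optimal rates for private SCO requires the smoothness parameter $\beta$ of the losses to be $O(\sqrt n)$. We ask what smoothness is worth, to any algorithm, beyond this threshold.

We determine the optimal trade-off between excess loss, stability, smoothness and number of gradient evaluations, up to logarithmic factors. The trade-off has a jump. Consider learners with the optimal excess loss $O(1/\sqrt n)$ that use $T$ gradients, where $n\le T\le n^2$. Until $T$ reaches about $n^{3/4}\sqrt\beta$, the best stability is $\tilde\Theta(\sqrt{n/T})$, which is attainable without any smoothness. Within a further polylogarithmic factor in $T$, it falls to the statistical limit $\Theta(1/\sqrt n)$. In particular, at $\beta=n^{0.51}$, no such learner with $\tilde O(n)$ gradients improves on the trivial stability bound by more than a polylogarithmic factor.

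## 1 Introduction

In stochastic convex optimization (SCO), a learner receives $n$ convex losses drawn i.i.d. from a distribution and seeks a point whose expected loss is nearly minimal. We take the domain to be the Euclidean unit ball and the losses to be 1-Lipschitz. The optimal excess loss is then of order $1/\sqrt n$, and one pass of SGD attains it. We consider learners that must also be *uniformly stable* [BE02]: replacing one sample should barely change the loss of the output on any test example.

Bassily, Feldman, Talwar and Thakurta [BFTT19] used uniform stability to obtain the optimal rates for differentially private SCO. Their analysis of noisy SGD assumes that the losses are $\beta$-smooth with $\beta=O(1/\alpha)$, where $\alpha$ is the target excess loss. At the optimal non-private rate this reads $\beta=O(\sqrt n)$. The assumption makes gradient steps non-expansive [HRS16]. For rougher losses they restore it through Moreau envelopes, at a polynomial cost in gradient evaluations. Does the threshold $\sqrt n$ belong to gradient descent or to the problem? And how quickly does stability deteriorate beyond it?

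There are two standard ways to obtain stability when $\beta\gg\sqrt n$. The first is to take many small steps. With $T\le n^2$ gradients this gives stability $O(\sqrt{n/T})$ and makes no use of smoothness [BFGT20]. The second is to solve strongly convex subproblems to high precision with an accelerated method. This gives stability $O(1/\sqrt n)$ using $\tilde O(n^{3/4}\sqrt\beta)$ gradients. One might expect intermediate methods that draw some benefit from smoothness on a smaller budget.

### 1.1 Our contribution

We show that there are no such methods. Let $\gamma^*$ be the best stability that can be guaranteed in all dimensions with excess loss $\alpha$ and $T$ gradient evaluations. For $n,T\ge\lceil4/\alpha^2\rceil$, Theorems 3.1 and 4.1 give

$$
\gamma^*=\begin{cases}
\tilde\Theta\left(\dfrac1{n\alpha}+\dfrac1{n\alpha^3\sqrt T}\right)&\text{if } T\le \alpha^{-3/2}\sqrt\beta\,/\,\mathrm{polylog}(1/\alpha),\\[3mm]
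\Theta\left(\dfrac1{n\alpha}\right)&\text{if } T\ge C\alpha^{-3/2}\sqrt\beta\,\log(1/\alpha).
\end{cases}
$$

For example, take $\alpha=2/\sqrt n$ and $\beta=n$. As $T$ crosses $n^{5/4}$, the best stability drops from about $n^{-1/8}$ to $n^{-1/2}$.

For near-linear budgets the jump is as large as possible. If $\beta\le\sqrt n$, then $n$ gradients give stability $O(1/\sqrt n)$. If $\beta\ge n^{1/2+c}$ for a fixed $c>0$, then $n\,\mathrm{polylog}(n)$ gradients cannot give stability better than $1/\mathrm{polylog}(n)$. So the smoothness threshold in [BFTT19] marks a transition for every algorithm.

The upper bounds combine known techniques. Our contribution is the lower bound for smooth losses. It holds for arbitrary randomized algorithms with exact values and gradients, under the in-expectation definition of stability used in [BFTT19].

The proof arranges the samples in a layered expander. Each sample has a hidden direction that an accurate learner must follow. Its gradients reveal this direction only together with a random *signature*, which records the signatures from the preceding layer that are present in the query. The effect of one sample therefore multiplies from layer to layer.

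Smoothness threatens this process, because smoothing averages the gradients of nearly tied affine pieces and could erase the signatures. We control ties with Gumbel offsets. With about $q$ queries to a sample, a learner can dilute each signature to weight $1/q$, so the offsets must be smaller than $1/q$. To survive $q$ adaptive queries, the smoothing must be finer than the offsets by another factor $q$. These two factors yield the threshold $\alpha\beta\approx q^2$, which is the one that acceleration attains.

The construction uses dimension polynomial in $1/\alpha$, and we have optimized neither that polynomial nor the logarithms. The result concerns stability and does not give a running-time lower bound for private SCO itself.

**Related work:** Chen, Jin and Yu [CJY18] derive trade-offs between stability and optimization error from statistical lower bounds. Bassily, Feldman, Guzmán and Talwar [BFGT20] determine the stability of GD and SGD on non-smooth losses. Attia and Koren show that Nesterov's method can be exponentially unstable [AK21] and give a stable accelerated method [AK22]. Ahn et al. [AJJ+22] prove related reproducibility bounds under inexact computation, mostly for methods confined to the span of their gradients. Woodworth and Srebro [WS16] show that the randomized complexity of smooth finite sums with $N$ terms is $\tilde\Theta(N+\sqrt{N\beta/\alpha})$, with no Lipschitz constraint. Under that constraint SGD needs only $O(\alpha^{-2})$ gradients, and our threshold shows that stability brings back their rate with $N=\alpha^{-2}$.

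We borrow several devices. Maxima of hidden affine functions go back to [NY83], and local smoothing of them to [GN15]. Exponentially many nearly orthogonal vectors index subsets of the data in [Fel16], and iterates are made to encode the sample in [SSK24, Liv24]. Exponential shifts are used to limit near-ties in [MPX13].

## 2 Preliminaries

**Notation:** Let $\mathcal W$ be the unit ball of $\mathbb R^d$. Let $\mathcal F_\beta$ be the class of convex 1-Lipschitz functions on $\mathbb R^d$ with $\beta$-Lipschitz gradient. We identify a data point with its loss, so a dataset is a tuple $S=(\ell_1,\dots,\ell_n)\in\mathcal F_\beta^n$.

**Learners:** A learner is a randomized algorithm with output in $\mathcal W$. It accesses $S$ through adaptive queries $(j,w)\in[n]\times\mathbb R^d$, each returning $\ell_j(w)$ and $\nabla\ell_j(w)$. It is *$\alpha$-accurate* if, for every distribution $\mathcal D$ on $\mathcal F_\beta$ with population loss $\mathcal L=\mathbb E_{\ell\sim\mathcal D}\,\ell$,
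$$\mathbb E_{S\sim\mathcal D^n,\mathcal A}\,\mathcal L(\mathcal A(S))-\min_{\mathcal W}\mathcal L\le\alpha .$$

**Definition 2.1 (Uniform stability).** A learner $\mathcal A$ is *$\gamma$-stable* if $\mathbb E f(\mathcal A(S))-\mathbb E f(\mathcal A(S'))\le\gamma$ for every $f\in\mathcal F_\beta$ and all $S,S'$ that differ in one entry.

By the triangle inequality, changing $s$ entries changes this expectation by at most $s\gamma$.

**Moreau envelope:** For convex $G$-Lipschitz $f$ on $\mathbb R^d$, put
$$f^\kappa(y)=\min_{x\in\mathbb R^d}\Big(f(x)+\frac\kappa2\|x-y\|^2\Big).$$
We use the following standard facts. The function $f^\kappa$ is convex, $G$-Lipschitz and $\kappa$-smooth. It satisfies $f-G^2/(2\kappa)\le f^\kappa\le f$. The minimizer lies within $G/\kappa$ of $y$.

**Lemma 2.2 (Locality).** *Let $f=\max(f_1,f_2)$, where $f_1,f_2$ are convex and $G$-Lipschitz. If $f_2(y)<f(y)-2G^2/\kappa$, then $f^\kappa=f_1^\kappa$ in a neighborhood of $y$.*

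*Proof.* Let $x$ attain the minimum defining $f_1^\kappa(y)$. Since $\|x-y\|\le G/\kappa$ and $f_1(y)=f(y)$, we have $f_2(x)<f_1(x)$. Hence $f^\kappa(y)\le f_1^\kappa(y)$. The reverse inequality follows from $f\ge f_1$. The hypothesis also holds at all points near $y$. ∎

## 3 Stable SCO via Repeated Steps

Both upper bounds come from one pass over a subsample, with several queries to each loss. Rule G below is analyzed as in [BFGT20]. Rule P uses proximal steps, as in [BFTT19].

> **Algorithm 1: One pass with repeated steps**
>
> **Input:** dataset $S$, subsample size $m\le n$, and either Rule G with parameter $q$ or Rule P.
>
> 1. Set $\eta=1/\sqrt m$ and $w_1=0$. Draw $f_1,\dots,f_m$ from $S$ uniformly without replacement.
> 2. For $t=1,\dots,m$, compute $w_{t+1}\in\mathcal W$ as follows.
>    - **Rule G:** take $q$ projected gradient steps on $f_t$ from $w_t$, with step size $\eta/q$.
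>    - **Rule P:** deterministically find a point within $\eta/(2m)$ of $p_t=\arg\min_{w\in\mathcal W}\big(\eta f_t(w)+\frac12\|w-w_t\|^2\big)$.
> 3. Return $\frac1m\sum_{t=1}^m w_t$.

**Theorem 3.1 (Upper bounds).** *Let $\alpha\le1/2$ and $n,T\ge\lceil4/\alpha^2\rceil$. In every dimension there is an $\alpha$-accurate learner with at most $T$ queries and stability*
$$O\Big(\frac1{n\alpha}+\frac1{n\alpha^3\sqrt T}\Big).$$
*The second term can be dropped if $\beta\le4/\alpha$, or if $T\ge C\alpha^{-3/2}\sqrt\beta\ln(1/\alpha)$ for an absolute constant $C$.*

The proof rests on two lemmas.

**Lemma 3.2.** *With either rule, Algorithm 1 is $(2/\sqrt m)$-accurate.*

*Proof.* We claim that for every $u\in\mathcal W$,
$$\eta\big(f_t(w_t)-f_t(u)\big)\le\tfrac12\|w_t-u\|^2-\tfrac12\|w_{t+1}-u\|^2+\tfrac{\eta^2}2+\tfrac\eta m. \tag{1}$$

For Rule G, sum the usual projected gradient inequality over the $q$ steps. The squared step lengths contribute at most $\eta^2/(2q)$. The inner iterate after $s$ steps is within $s\eta/q$ of $w_t$, so replacing the inner iterates by $w_t$ costs at most $\eta^2(q-1)/(2q)$.

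For Rule P, strong convexity gives
$$\eta f_t(p_t)+\tfrac12\|p_t-w_t\|^2+\tfrac12\|p_t-u\|^2\le\eta f_t(u)+\tfrac12\|w_t-u\|^2.$$
The first two terms sum to at least $\eta f_t(w_t)-\eta^2/2$. Replacing $p_t$ by $w_{t+1}$ in the third costs at most $\eta/m$.

Summing (1) gives regret at most $\sqrt m+1$. Since $f_t$ is independent of $w_t$, Jensen's inequality completes the proof. ∎

**Lemma 3.3.** *Rule G has stability $\frac mn(2\eta+2/\sqrt q)$, and stability $2\eta m/n$ if $\eta/q\le2/\beta$. Rule P has stability $3\eta m/n$.*

*Proof.* Use the same indices for two neighboring datasets. The differing entry is selected with probability $m/n$. The runs agree until it is used, and we bound their distance afterwards.

Under Rule G, that round separates them by at most $2\eta$. By monotonicity of the gradient, each of the at most $mq$ later steps adds at most $4\eta^2/q^2$ to the squared distance. If $\eta/q\le2/\beta$, these steps are non-expansive [HRS16] and add nothing.

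An exact proximal step moves a point of $\mathcal W$ by at most $\eta$ and is non-expansive. So under Rule P the distance never exceeds $2\eta+m\cdot\eta/m$. ∎

#### Proof of Theorem 3.1

Take $m=\lceil4/\alpha^2\rceil$. Rule G with $q=\lfloor T/m\rfloor$ gives the first bound and also the case $\beta\le4/\alpha$.

For $\beta>4/\alpha$, use Rule P. On a 1-strongly convex, $K$-smooth objective $\Psi$ over $\mathcal W$, accelerated projected gradient descent satisfies [Bec17, Theorem 10.42]
$$\Psi(x_s)-\Psi(x^*)\le(1-K^{-1/2})^s\big(\Psi(x_0)-\Psi(x^*)+\tfrac12\|x_0-x^*\|^2\big).$$
Here $K=1+\eta\beta=O(\alpha\beta)$. For $x_0=w_t$ the last factor is at most $\eta^2$. Thus each of the $m$ rounds needs $O(\sqrt{\alpha\beta}\ln m)$ queries. ∎

## 4 A Lower Bound for Smooth Losses

We now show that, below the budget needed by Rule P, no learner does substantially better than Rule G.

**Theorem 4.1 (Lower bounds).** *There is an absolute constant $\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$ and $d\ge\alpha^{-40}$. Every $\alpha$-accurate, $\gamma$-stable learner has $\gamma\ge1/(2n\alpha)$. If it makes at most $T$ queries, where*
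$$\alpha^{-2}\le T\le\frac{\alpha^{-3/2}\sqrt\beta}{\ln^{26}(1/\alpha)},$$
*then also*
$$\gamma\ge\frac1{n\alpha^3\sqrt T\,\ln^{19}(1/\alpha)}.$$

Appendix C deduces this from the following statement about empirical loss.

**Theorem 4.2.** *Let $m$ be a sufficiently large integer, let $\Lambda=\lceil\ln m\rceil$, and let $q\in[m]$. Suppose $d\ge m^{20}$ and $\beta\ge q^2\sqrt m\,\Lambda^{45}$. There is $N\in[m,m\Lambda]$ with the following property. If a $\gamma$-stable algorithm $\mathcal B$ makes at most $qm$ queries and has expected excess empirical loss at most $m^{-1/2}\Lambda^{-2}$ on every dataset in $\mathcal F_\beta^N$, then $\gamma\ge\Lambda^{-12}q^{-1/2}$.*

### 4.1 The construction

Asymptotic notation refers to $m\to\infty$, uniformly in $q$. Set

$$
\begin{gathered}
r=\Lambda^{10},\quad D=\Big\lceil\frac{\ln m}{5\ln\Lambda}\Big\rceil,\quad N=m(D+1),\quad M=2\sqrt N,\quad R=m^7,\quad k=m^{18},\\
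q'=q\Lambda^6,\quad Q=q\Lambda^{13},\quad H=\Lambda^{12},\quad\kappa=q^2\Lambda^{44},\\
\theta=\Lambda^{-2},\quad\delta=\frac\theta{4Q},\quad\tau=\frac\delta{8rH},\quad\Delta=\frac\tau{q'},\quad\zeta=m^{-3}.
\end{gathered}
$$

Then $N\le m\Lambda$ and $\Delta=1/(32q^2\Lambda^{43})>256/\kappa$. Each of $\zeta,\Delta,\delta/r,\delta,\theta$ is $o(1)$ times the next.

We build 8-Lipschitz, $\kappa$-smooth losses on $\mathbb R^{Nk}$ and use the ball of radius $M$ as the domain. The rescaling $\ell\mapsto\ell(M\,\cdot)/(8M)$ places them in $\mathcal F_\beta$, with any extra coordinates ignored. We regard $\mathcal B$ as operating on the unscaled losses.

**The graph.** There are layers $V_0,\dots,V_D$, each a copy of $[m]$. Nodes of $V_0$ are *sources*. A node $j\in V_t$ with $t\ge1$ has parents $j_s=\pi_s(j)\in V_{t-1}$ for $s\in[r]$. The permutations $\pi_s$ come from the next lemma, proved in Appendix A.

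**Lemma 4.3.** *There are permutations $\pi_1,\dots,\pi_r$ of $[m]$ such that, whenever $|Y|\le m/\Lambda^4$, the set*
$$\Gamma(Y)=\{j:\ \pi_s(j)\in Y\text{ for at least }\Lambda^7\text{ indices }s\}$$
*has size at most $|Y|/\Lambda^5$.*

**Tokens and labels.** Each node has *tokens*, which will index its signatures. Its *labels* are its tokens together with two symbols $\bot$ and $*$.

A source $i$ has one token, also written $i$. The tokens of any other node $j$ are all tuples
$$p=(j,\lambda_1,\dots,\lambda_r,c),\qquad\lambda_s\text{ a label of }j_s,\quad c\in[R].$$
The sources recorded in a label are defined by $\mathrm{src}(i)=\{i\}$, $\mathrm{src}(\bot)=\mathrm{src}(*)=\emptyset$, and $\mathrm{src}(p)=\bigcup_s\mathrm{src}(\lambda_s)$.

If a node in layer $t$ has $e^{a_t}$ labels, then $a_t\le ra_{t-1}+\ln(2R)$. Since $r^D\le m^2\Lambda^{10}$, there are at most $e^{m^3}$ labels in total.

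**Random choices.** Independently draw a signature $v_p\sim\mathcal N(0,I_k/k)$ for every token, and a direction $b_j\sim\mathcal N(0,I_k/k)$ for every non-source. Put $b_i=0$ for sources. For a token $p$ of $j$, let $g_p=b_j+v_p$.

Also draw independent $E_p\sim\mathrm{Exp}(1)$. Let the offset $\xi_p$ be $-\tau\ln E_p$ clipped to $[-\tau H,\tau H]$, so that $|\xi_p|\le\delta/(8r)$.

Let $\mathcal E$ be the event that the Gram matrix of all the independent Gaussian vectors is entrywise within $1/R$ of the identity. Each entry fails with probability $e^{-\Omega(k/R^2)}=e^{-\Omega(m^4)}$, so $\Pr(\mathcal E)\ge1-m^{-2}$. On $\mathcal E$, any $R$ of these vectors have a Gram matrix of norm at most 2. Consequently:

- **(a)** A sum of $s\le R$ distinct vectors has norm at most $\sqrt{2s}$. In particular, $\|g_p\|\le2$.
- **(b)** For every $x$ with $\|x\|\le5$, fewer than $R$ signatures satisfy $|\langle v_p,x\rangle|>\zeta$, because $R\zeta^2>50$.

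**The losses.** Write $y=(y_j)_j$ with one block $y_j\in\mathbb R^k$ per node. Each label of $j$ has an affine *score*:
$$h_{j,\bot}(x)=\theta,\qquad h_{j,*}(x)=\langle b_j,x\rangle+\delta,\qquad h_{j,p}(x)=\langle g_p,x\rangle .$$
Let $\rho_j(x)$ be the largest score. For a token $p=(j,\lambda_1,\dots,\lambda_r,c)$ put
$$u_p(y)=\frac1r\sum_{s=1}^r h_{j_s,\lambda_s}(y_{j_s}),\qquad A_p(y)=u_p(y)-\langle g_p,y_j\rangle+\xi_p .$$
Let $\nu_j(y)$ be the largest norm among $y_j,y_{j_1},\dots,y_{j_r}$. For a non-source $j$ define
$$f_j(y)=\max\Big\{\max_{p\text{ token of }j}A_p(y),\ \ \rho_j(-y_j)+3\theta,\ \ 8(\nu_j(y)-2)\Big\}.$$

The first term makes a node follow its parents. The second hides new tokens unless the parents have high average score. The third prevents a few parents from supplying that score on their own.

The dataset $S$ consists of $\ell_i(y)=-\langle v_i,y_i\rangle$ for sources and $\ell_j=f_j^\kappa$ for the other nodes. On $\mathcal E$ these losses are convex, 8-Lipschitz and $\kappa$-smooth. For a source $i$, let $S^{(i)}$ be $S$ with $\ell_i$ replaced by zero.

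Accuracy forces the output to follow the directions of the last layer. Put $F=\sum_j\ell_j$, summing over all nodes, and $\sigma(y)=\sum_{j\in V_D}\langle b_j,y_j\rangle$.

**Lemma 4.4.** *On $\mathcal E$, every $y$ with $\|y\|\le M$ satisfies*
$$\sigma(y)\ge(1-o(1))m-\Big(F(y)-\min_{\|x\|\le M}F(x)\Big).$$

*Proof.* Let $y^*_i=v_i$ for sources and $y^*_j=b_j$ otherwise. Then $\|y^*\|\le M$. For a non-source $j$ we have $A_p(y^*)\le\delta+4/R+\tau H\le\theta$, $\rho_j(-b_j)=\theta$ and $\nu_j(y^*)\le2$. Hence $f_j(y^*)=4\theta$, and
$$F(y^*)\le-m(1-1/R)+4\theta N=-(1-o(1))m.$$

For general $y$, write $z_j=\langle y_j^*,y_j\rangle$. For a non-source $j$, consider its $R$ tokens whose labels are all $*$, or are the source tokens if $j\in V_1$. Averaging $A_p$ over them and using (a) gives
$$\ell_j(y)\ge\frac1r\sum_s z_{j_s}-z_j-M\sqrt{2/R}-\tau H-\frac{32}\kappa\ge\frac1r\sum_s z_{j_s}-z_j-\theta.$$
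The $\pi_s$ are permutations, so summing over nodes telescopes to $F(y)\ge-\sigma(y)-\theta N$. Since $\theta N=o(m)$, the lemma follows. ∎

### 4.2 What the queries reveal

We analyze $\mathcal B$ through a simulated oracle. We may assume that $\mathcal B$ respects its query budget and outputs a point of the ball whatever answers it receives.

The simulation maintains a set $P_j$ of *exposed* tokens at each node. Initially only the source tokens are exposed, except that $i$ is unexposed when the dataset is $S^{(i)}$. A node is *heavy* if $|P_j|>Q$, and *light* otherwise. Its *known* labels are $\bot$, its exposed tokens, and also $*$ if it is heavy. Let $\hat\rho_j$ be the largest score among its known labels.

Queries to sources are answered exactly. A query $(j,y)$ to a non-source is handled in three steps.

1. If $\nu_j(y)>5$ or $\frac1r\sum_s\hat\rho_{j_s}(y_{j_s})<2\theta$, there are no *candidates*. Otherwise, the candidates are the unexposed tokens of $j$ in which every label $\lambda_s$ is known and has score greater than $\hat\rho_{j_s}(y_{j_s})-\delta/2$ at $y_{j_s}$.
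2. Expose every candidate for which $u_p(y)-\tau\ln E_p$ is within $\Delta$ of the maximum over candidates.
3. Answer according to $\hat f_j^\kappa$. Here $\hat f_j$ is obtained from $f_j$ by keeping only the exposed $A_p$ and replacing $\rho_j$ by $\hat\rho_j$.

The only vectors that the simulation reads are $g_p$ for exposed $p$ and $b_j$ for heavy $j$. Call these *visible*.

**Lemma 4.5.** *Fix the dataset to be $S$ or one $S^{(i)}$. With probability $1-O(m^{-2})$, the event $\mathcal E$ holds, the simulated and real runs coincide, and every query point and the output $y$ satisfy*
$$|\langle v_p,y_j\rangle|\le\tfrac\zeta5\|y_j\|,\qquad\Big|\Big\langle b_j-\sum_{p'\in P_j}v_{p'},\,y_j\Big\rangle\Big|\le\tfrac\zeta5\|y_j\|. \tag{2}$$
*The first inequality is for all unexposed tokens $p$ of every node $j$. The second is for all light non-sources $j$. Both refer to the state at the moment $y$ is chosen.*

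*Proof.* **Step 1: inequality (2) holds in the simulation.** Fix a time and a possible state $(P_j)_j$. States only grow. Hence the event of being in this state, and the next point $y$ on that event, are determined by the algorithm's coins, the $E_p$, and the vectors visible in this state.

Each unexposed $v_p$ is independent of these quantities. So is $b_j-\sum_{p'\in P_j}v_{p'}$ for a light non-source $j$, since it is jointly Gaussian with the visible vectors and uncorrelated with each of them. Each inequality in (2) therefore fails with conditional probability at most $2\exp(-k\zeta^2/(50(Q+1)))=e^{-\Omega(m^{10})}$. A union bound covers all times, tokens and nodes. Steps 2 and 4 assume $\mathcal E$ and (2).

**Step 2: unknown labels have low scores.** Let $a$ be a node and $x=\pm y_a$, with $\|x\|\le5$. We claim that every unknown label of $a$ has score at most $\hat\rho_a(x)-\delta/2$.

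Suppose first that $a$ is light, and consider $*$. If $\langle b_a,x\rangle\le\theta-2\delta$, as always holds for sources, then $\bot$ beats $*$ by at least $\delta$. Otherwise (2) gives $\sum_{p\in P_a}\langle v_p,x\rangle\ge\theta/2$. Some exposed $p$ then has $\langle v_p,x\rangle\ge\theta/(2Q)=2\delta$, so it beats $*$ by at least $\delta$.

Thus $h_{a,*}(x)\le\hat\rho_a(x)$ whether $a$ is light or heavy. By (2), an unexposed token has score at most $h_{a,*}(x)-\delta+\zeta$. This proves the claim, and in particular $\hat\rho_a(x)=\rho_a(x)$.

A token with score above $\rho_a(x)-\delta/2$ must have $\langle v_p,x\rangle>\delta/2$. By (b), at most $R+1$ labels have such a score. So each query has at most $(R+1)^{r+1}$ candidates.

**Step 3: candidates' offsets are not clipped.** The simulation does not read $E_p$ before $p$ first becomes a candidate. At that time, $E_p\notin[e^{-H},e^H]$ has conditional probability at most $2e^{-H}$. A union bound over the queries with at most $(R+1)^{r+1}$ candidates gives failure probability
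$$2qm(R+1)^{r+1}e^{-H}=e^{O(\Lambda^{11})-\Lambda^{12}}.$$
Assume from now on that this failure does not occur.

**Step 4: the answers are correct.** Consider a query $(j,y)$ to a non-source. Since $\Delta/2>128/\kappa$, by Lemma 2.2 it suffices to show that each affine piece omitted from $\hat f_j$ is at most $f_j(y)-\Delta/2$ at $y$.

If $\nu_j(y)>5$, every affine piece is at most $4\nu_j(y)+1$, whereas $f_j(y)>4\nu_j(y)+4$. So assume $\nu_j(y)\le5$. Step 2 handles the pieces omitted from $\rho_j(-y_j)$. Write $\bar\rho=\frac1r\sum_s\rho_{j_s}(y_{j_s})$, and let $p$ be a token that remains unexposed. There are three cases.

- If $\bar\rho<2\theta$, then $A_p(y)\le2\theta+\rho_j(-y_j)+\tau H\le f_j(y)-\theta/2$.
- If $\bar\rho\ge2\theta$ and $p$ is not a candidate, then by Step 2 one of its labels is at least $\delta/2$ below the best. Hence
$$A_p(y)\le\bar\rho-\frac\delta{2r}-\langle b_j,y_j\rangle+\zeta+\frac\delta{8r}.$$
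Choose a best label for each parent. By (b), one of the $R$ tokens $p'$ with these labels has $|\langle v_{p'},y_j\rangle|\le\zeta$. Then $A_{p'}(y)-A_p(y)\ge\delta/(4r)-2\zeta\ge\Delta/2$.
- If $p$ is a candidate, let $p'$ be the maximizing candidate. Both were unexposed when $y$ was chosen, and neither offset is clipped. So $A_{p'}(y)-A_p(y)\ge\Delta-2\zeta\ge\Delta/2$.

All simulated answers are therefore correct, and the runs coincide. ∎

The next lemma, proved in Appendix B, limits how quickly adaptive queries can create near-ties.

**Lemma 4.6.** *Let $(E_p)$ be finitely many independent $\mathrm{Exp}(1)$ variables. In each round a player chooses, based on the past, a set $C$ of unexposed indices and weights $\omega_p>0$. Every $p\in C$ with*
$$E_p/\omega_p\le e^{1/q'}\min_{p'\in C}E_{p'}/\omega_{p'}$$
*is exposed together with its value. The expected number of indices exposed in the first $q'$ rounds is at most $eq'$.*

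It follows that few nodes become heavy, and expansion then forces tokens to record many sources.

**Lemma 4.7.** *With probability $1-O(\Lambda^{-2})$, the simulation on $S$ ends with a set $U\subseteq V_D$ of at least $m-m/\Lambda^4$ light nodes, all of whose exposed tokens satisfy $|\mathrm{src}(p)|\ge m/\Lambda^4$.*

*Proof.* Fix a non-source $j$ and condition on all randomness except its variables $E_p$. Queries to $j$ are then rounds of Lemma 4.6 with $\omega_p=e^{u_p(y)/\tau}$.

A heavy node either receives more than $q'$ queries or has more than $Q$ tokens exposed in its first $q'$ queries. The expected number of heavy nodes is therefore at most
$$qm/q'+Neq'/Q\le4m/\Lambda^6.$$
With probability $1-O(\Lambda^{-2})$, the event $\mathcal E$ holds and at most $m/(2\Lambda^4)$ nodes end up heavy. Assume this.

Let $Z_0=\emptyset$, and let $Z_t$ consist of $\Gamma(Z_{t-1})$ and the heavy nodes of $V_t$. Lemma 4.3 gives $|Z_t|\le m/\Lambda^4$ by induction. Put $U=V_D\setminus Z_D$.

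When a non-source token is exposed, all its labels are known and their average score exceeds $3\theta/2$. The label $\bot$ has score $\theta$, and every score is at most 11 because $\nu_j(y)\le5$. So at least $r\theta/22\ge2\Lambda^7$ of its labels differ from $\bot$. If the token belongs to a node of $V_t\setminus Z_t$, at least $\Lambda^7$ of these labels come from parents outside $Z_{t-1}$. Those parents are light, so those labels are exposed tokens.

Fix an exposed token $p$ of a node in $U$. Let $X_t$ be the set of nodes in $V_t\setminus Z_t$ that have an exposed token $p'$ with $\mathrm{src}(p')\subseteq\mathrm{src}(p)$. We have just shown that $X_t\subseteq\Gamma(X_{t-1})$. By Lemma 4.3,
$$|X_{t-1}|\ge\min\{m/\Lambda^4,\ \Lambda^5|X_t|\}.$$
Since $X_D\ne\emptyset$ and $\Lambda^{5D}\ge m$, we get $|\mathrm{src}(p)|\ge|X_0|\ge m/\Lambda^4$. ∎

#### Proof of Theorem 4.2

All expectations below are over the instance and the algorithm, conditioned on $\mathcal E$. For each source $i$ define
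$$\phi_i(y)=\frac1{\sqrt{mQ}}\sum_{j\in V_D}\ \max_P\sum_{p\in P}\langle v_p,y_j\rangle .$$
The maximum is over sets $P$, possibly empty, of at most $Q$ tokens of $j$ that have $i\in\mathrm{src}(p)$. The function $\phi_i$ depends on the instance but not on the run. It is nonnegative and convex, and it is $\sqrt2$-Lipschitz by (a).

*The run on $S$.* Let $y=\mathcal B(S)$. By accuracy, the expected excess in $F$ is at most $8MN\cdot m^{-1/2}\Lambda^{-2}=o(m)$. Lemma 4.4 gives $\mathbb E\,\sigma(y)\ge(1-o(1))m$.

Let $\mathcal G$ be the intersection of the events of Lemmas 4.5 and 4.7. It fails with probability $O(\Lambda^{-2})$, and $|\sigma(y)|\le\sqrt{2m}\,M=O(m\sqrt\Lambda)$. Hence $\mathbb E[\sigma(y)\mathbf 1_{\mathcal G}]\ge(1-o(1))m$.

On $\mathcal G$, the nodes of $V_D\setminus U$ contribute at most $M\sqrt{2m/\Lambda^4}=o(m)$ to $\sigma(y)$. So (2) implies
$$\sum_{j\in U}\sum_{p\in P_j}\langle v_p,y_j\rangle_+\ge\sigma(y)-o(m).$$
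In $\phi_i$, choose at each $j\in U$ the exposed tokens that record $i$ and have $\langle v_p,y_j\rangle>0$. There are at most $Q$ of them. Each term of the last sum is then counted for at least $m/\Lambda^4$ sources. Since $\phi_i\ge0$ also outside $\mathcal G$,
$$\frac1m\sum_{i\in V_0}\mathbb E\,\phi_i(\mathcal B(S))\ge(1-o(1))\,\Lambda^{-4}\sqrt{m/Q}. \tag{3}$$

*The run on $S^{(i)}$.* The token $i$ is never exposed, and newly exposed tokens use only known labels. By induction, no exposed token records $i$. On the event of Lemma 4.5, inequality (2) therefore bounds $\phi_i$ at the output by $\zeta\sqrt Q\,M$. Otherwise it is at most $\sqrt2M$. Thus
$$\mathbb E\,\phi_i(\mathcal B(S^{(i)}))\le1/m. \tag{4}$$

*Conclusion.* Use $\phi_i^\kappa$ as the test loss. It is $\kappa$-smooth, $\sqrt2$-Lipschitz and within $1/\kappa$ of $\phi_i$. Since $q\le m$, both $1/m$ and $1/\kappa$ are negligible compared with (3). So there are a fixed instance in $\mathcal E$ and a source $i$ for which the expected test losses on $S$ and $S^{(i)}$ differ by at least $\frac12\Lambda^{-4}\sqrt{m/Q}$. Dividing by $8M\le16\sqrt{m\Lambda}$ gives
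$$\gamma\ge\frac1{32\Lambda^{11}\sqrt q}\ge\frac1{\Lambda^{12}\sqrt q}.\qquad∎$$

**Note:** In Lemma 4.5 the simulated and real losses agree in a neighborhood of each query. The lower bound therefore holds for every local oracle, including one that returns all higher derivatives where they exist.

## References

- [AJJ+22] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli and G. I. Shamir. Reproducibility in optimization: Theoretical framework and limits. arXiv:2202.04598, 2022.
- [AK21] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
- [AK22] A. Attia and T. Koren. Uniform stability for first-order empirical risk minimization. arXiv:2207.08257, 2022.
- [BE02] O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.
- [Bec17] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- [BFGT20] R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. arXiv:2006.06914, 2020.
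- [BFTT19] R. Bassily, V. Feldman, K. Talwar and A. Thakurta. Private stochastic convex optimization with optimal rates. arXiv:1908.09970, 2019.
- [CJY18] Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
- [Fel16] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
- [GN15] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity, 2015.
- [HRS16] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- [Liv24] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
- [MPX13] G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.
- [NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
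- [SSK24] M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. Preprint, 2024.
- [WS16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Proof of Lemma 4.3

Choose the permutations independently and uniformly. The empty set satisfies the claim. Fix a size $1\le a\le m/\Lambda^4$ and put $x=\lfloor a/\Lambda^5\rfloor+1$, so that $a\le\Lambda^5x$.

A violation at this size consists of a set $Y$ of size $a$, a set of $x$ nodes, and, for each such node $j$, a set of $\Lambda^7$ indices $s$ with $\pi_s(j)\in Y$. There are at most $m^{a+x}(e\Lambda^3)^{\Lambda^7x}$ choices. For each choice, all the specified images lie in $Y$ with probability at most $(a/m)^{\Lambda^7x}$. The probability of a violation is therefore at most
$$\Big(e^{\Lambda(\Lambda^5+1)}(e/\Lambda)^{\Lambda^7}\Big)^x<\frac1m.$$
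Summing over $a$ gives a probability below one. ∎

## B Proof of Lemma 4.6

Write $1+\varepsilon=e^{1/q'}$. Given the history, all that is known about an unexposed variable is a bound $E_p>a_p$, initially with $a_p=0$. By memorylessness, the residuals $E_p-a_p$ are independent $\mathrm{Exp}(1)$ variables. Let $x_t$ be the expectation of $\sum_{p\text{ unexposed}}a_p$ after $t$ rounds.

Consider round $t+1$ with $C\ne\emptyset$. Put $\mu=\min_{p\in C}E_p/\omega_p$ and $\Phi(s)=\sum_{p\in C}(s\omega_p-a_p)_+$. Given the history, $\Pr(\mu>s)=e^{-\Phi(s)}$. Since $\Phi$ is continuous, nondecreasing and unbounded with $\Phi(0)=0$, the variable $\Phi(\mu)$ is $\mathrm{Exp}(1)$.

Now condition also on $\mu$ and the minimizing index. The bounds of the other unexposed indices become $a_p'=\max(a_p,\mu\omega_p)$ for $p\in C$, and $a'_p=a_p$ otherwise. Their sum has grown by at most $\Phi(\mu)$, so its expectation is at most $x_t+1$.

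Each of these indices is exposed in this round with conditional probability at most $\varepsilon a_p'$. If it survives, its new bound is at most $(1+\varepsilon)a_p'$. Hence
$$x_{t+1}\le(1+\varepsilon)(x_t+1),$$
and the round exposes at most $1+\varepsilon(x_t+1)$ indices in expectation. Both bounds remain valid when $C$ may be empty.

Starting from $x_0=0$, induction gives $1+\varepsilon(x_t+1)\le(1+\varepsilon)^{t+1}$. This is at most $e$ for $t<q'$, and summing over the rounds proves the lemma. ∎

## C Proof of Theorem 4.1

**The statistical bound.** Let $\mathcal D_\pm$ give the loss $w\mapsto\pm w_1$ with probability $2\alpha$, and the zero loss otherwise. Accuracy forces the first coordinate of the output to have mean at most $-1/2$ under $\mathcal D_+$ and at least $1/2$ under $\mathcal D_-$. The two samples can be coupled to differ in $2\alpha n$ entries in expectation. Hence $1\le2\alpha n\gamma$.

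**Reduction from empirical to population loss.** We use the resampling reduction of [BFTT19, Appendix C]. Given $N$ losses, let $\mathcal B$ run the learner on $n$ independent uniform draws from them. Then $\mathcal B$ makes at most $T$ queries and has expected excess empirical loss at most $\alpha$. Each entry is drawn $n/N$ times in expectation, so $\mathcal B$ is $(\gamma n/N)$-stable.

Put $l=\ln(1/\alpha)$, $m=\lfloor\alpha^{-2}(3l)^{-4}\rfloor$ and $q=\lceil T/m\rceil$. For small $\alpha$,
$$\Lambda\le3l,\qquad\alpha\le m^{-1/2}\Lambda^{-2},\qquad d\ge m^{20},\qquad q=O(T\alpha^2l^4).$$

If $q>m$, then $T>m^2$, and the claimed bound follows from $\gamma\ge1/(2n\alpha)$. Otherwise, the assumption on $T$ gives
$$q^2\sqrt m\,\Lambda^{45}=O(T^2\alpha^3l^{51})=O(\beta/l),$$
which is at most $\beta$ for small $\alpha$. Theorem 4.2 then yields
$$\gamma\ge\frac mn\,\Lambda^{-12}q^{-1/2}=\Omega\Big(\frac1{n\alpha^3\sqrt T\,l^{18}}\Big).$$
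For sufficiently small $\alpha_0$, the remaining factor of $l$ in the statement absorbs the constant. ∎
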